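# The Sample Cost of Unbiasedness in Distributionally Robust Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Q-learning needs an estimator of a worst-case expectation that is unbiased, has bounded variance, and uses a bounded expected number of samples. We determine when such an estimator exists. Consider a $\phi$-divergence ball that is large enough for the adversary to delete outcomes, but not so large as to be trivial. Under a mild regularity condition, the least expected sample size giving bias $b\ge0$ and unit variance, over all sequential estimators, is of order
$$1+\int_b^1\frac{dx}{x\,(1+|\phi'(x)|)^2}.$$
For total variation and $\chi^2$ balls this is $\Theta(\log(1/b))$, so no unbiased estimator has bounded variance and cost. For Kullback–Leibler balls one exists at every radius, although the multi-level estimator of Wang, Si, Blanchet and Zhou (2023) can have infinite variance. We give an explicit one that uses $\tilde O(1/p_\wedge)$ samples, where $p_\wedge$ is the minimal support probability. The formula is derived from bounds that apply to every convex functional of a finitely supported distribution. The lower bound is a second-order sequential information inequality. The upper bound uses the finite length of convex gradient flows.

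## 1 Introduction

Q-learning works because one transition gives an unbiased and bounded estimate of the Bellman operator. In distributionally robust (DR) reinforcement learning, the expectation in that operator becomes a minimum over a ball of radius $\delta$ around the simulator's law. The minimum is nonlinear in the law, and its empirical version is biased.

Liu et al. (2022) removed the bias for Kullback–Leibler (KL) balls by multi-level Monte Carlo (MLMC), at an infinite expected sample size. S. Wang et al. (2023) made both the variance and the expected sample size finite. They obtained the sample complexity $\tilde O(|S||A|(1-\gamma)^{-5}\epsilon^{-2}p_\wedge^{-6}\delta^{-4})$. Their proof assumes $1-e^{-\delta}\le p_\wedge/2$, so that the adversary cannot delete even the least likely transition. They conjectured that this assumption is unnecessary and that the bound should not diverge as $\delta\downarrow0$.

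Later finite-sample analyses of MLMC for general radii and other divergences truncate the levels and accept a bias (Y. Wang et al., 2024; Xu et al., 2025; Roch et al., 2025). They leave open whether the bias is forced by the problem or only by the method. We therefore ask:

*For which uncertainty sets can the robust Bellman operator be estimated without bias at bounded variance and cost, and what does a small bias cost for the others?*

### 1.1 Our Contributions

Theorem 4.5 answers both parts for $\phi$-divergences. Its upper and lower bounds match up to constants, and the lower bound allows arbitrary data-dependent stopping. The optimal cost is the integral of a square. Standard MLMC pays at least the square of the corresponding integral (Proposition 3.1). For KL the first quantity is finite and the second is infinite. The conjecture on the radius is therefore false for the estimator it was made about.

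It becomes true after a modification: choose the dual variable for a slightly larger radius, and evaluate it at the true radius. Theorem 4.6 shows that this works for every $\delta>0$. It replaces the factor $p_\wedge^{-6}\delta^{-4}$ by $p_\wedge^{-1}$, which is optimal for unbiased estimators up to logarithms.

Theorem 4.4 treats an arbitrary convex functional. This covers all jointly convex discrepancies and the optimal values of stochastic programs on finite outcome spaces. Bias $b$ always costs $O(\log(1/b))$, and one point of nondifferentiability makes this tight. Exact unbiasedness is possible whenever the gradient has modulus of continuity $\log^{-s}(1/r)$ with $s>1/2$, and this exponent is sharp. The usual MLMC argument needs $s>1$.

Our lower bounds concern estimators of the Bellman operator. They are not minimax bounds for the learning problem, and we do not improve its dependence on $1-\gamma$.

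### 1.2 Related Work

Randomized multi-level debiasing was developed by Rhee and Glynn (2015), Blanchet and Glynn (2015) and Blanchet et al. (2019). We use the Blanchet–Glynn estimator for smooth functions as a building block. Levy et al. (2020) used truncated MLMC in DR optimization. Methods that do not insist on unbiasedness have better horizon dependence; see S. Wang et al. (2024), Jiao and Li (2026) and Y. Wang et al. (2026).

Wolfowitz (1947) proved the sequential Cramér–Rao inequality, which controls the first derivative of the estimand. Hirano and Porter (2012) ruled out locally asymptotically unbiased estimation of nondifferentiable functionals. Nacu and Peres (2005) and Holtz et al. (2011) related smoothness to the running time of Bernoulli factories, whose outputs are bounded. Like them, we split an estimator according to its stopping time. The quantity we bound is a square function of second differences, of the kind studied by Stein and Zygmund (1964).

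Our estimators ignore fluctuations below a threshold, as Hodges' estimator does (Le Cam, 1953). To do this for a general convex function we use the length bound for steepest descent curves of Manselli and Pucci (1991) and Daniilidis et al. (2015).

## 2 Distributionally Robust Bellman Estimation

### 2.1 The Robust Model

Consider an MDP with finite state and action spaces $S,A$ and discount factor $\gamma$. It has transition laws $p_{s,a}$ and finitely supported reward laws $\nu_{s,a}$ on $[0,r_{\max}]$. All nonzero masses of these laws are at least a known $p_\wedge\in(0,1/2)$.

For a law $p$ and a function $u$ on a finite set $Y$, write $p[u]$ for the expectation. Define
$$D_\phi(q\|p)=p[\phi(q/p)],\qquad \rho(p,u)=\min\{q[u]:q\ll p,\ D_\phi(q\|p)\le\delta\}.$$
Since $D_\phi$ is jointly convex, $\rho(\cdot,u)$ is convex. With $v(Q)(s)=\max_aQ(s,a)$, the DR Bellman operator is
$$\mathcal T_\delta(Q)(s,a)=\rho(\nu_{s,a},\mathrm{id})+\gamma\rho(p_{s,a},v(Q)).$$
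It is a $\gamma$-contraction in $\|\cdot\|_\infty$ (Iyengar, 2005). Its fixed point satisfies $\|Q^*_\delta\|_\infty\le r_{\max}/(1-\gamma)$.

**Assumption 1.** The function $\phi:[0,\infty)\to[0,\infty)$ is continuous and convex, with $\phi(1)=0<\phi(0)$. If $\phi'(0+)=-\infty$, then $\phi$ is $C^2$ on $(0,\infty)$ and $\limsup_{x\downarrow0}x\phi''(x)/|\phi'(x)|<1$.

Here $\phi'$ is the left derivative. The assumption holds for KL, $\chi^2$, total variation, Hellinger and Jensen–Shannon. We write
$$w(x)=\frac1{1+|\phi'(x)|},\qquad I_k(b)=\int_b^1w(x)^k\,\frac{dx}x\quad(k=1,2).$$

**Definition 1.** Deleting an event of probability $z$ costs the divergence
$$\delta_\phi(z)=z\phi(0)+(1-z)\phi\big(1/(1-z)\big).$$
The *deletion range* is the set of radii with $\delta_\phi(p_\wedge)<\delta<\delta_\phi(1-p_\wedge)$.

Below this range no outcome can be deleted. Above it, $\rho(p,u)$ is the minimum of $u$ on the support of $p$.

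### 2.2 Duality for KL Balls

For $\phi(x)=x\log x-x+1$, Hu and Hong (2013) show that $\rho(p,u)=\max_{\alpha\ge0}G(p,\alpha)$, where
$$G(p,\alpha)=-\alpha\log p[e^{-u/\alpha}]-\alpha\delta,\qquad G(p,0)=\min_{\operatorname{supp}p}u.$$

### 2.3 Sequential Estimators and Their Cost

A *sequential estimator* observes i.i.d. draws from an unknown law $p$ and may use independent randomness. It stops at an almost surely finite stopping time $N\ge1$ and returns a real number $Z$.

**Definition 2.** For a set $K$ of laws and $f:K\to[0,1]$, let
$$\mathsf N(f,K,b)=\inf\Big\{\sup_{p\in K}E_pN:\ |E_pZ-f(p)|\le b\text{ and }\operatorname{Var}_pZ\le1\text{ for all }p\in K\Big\}.$$
Let $\mathcal P_\wedge(Y)$ be the set of laws on $Y$ whose nonzero masses are at least $p_\wedge$. Define $\mathsf N_\phi(b)$ as the supremum of $\mathsf N(\rho(\cdot,u),\mathcal P_\wedge(Y),b)$ over finite $Y$ and $u:Y\to[0,1]$.

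Thus $\mathsf N_\phi(b)$ counts the samples that replace the single sample of ordinary Q-learning. The estimator is not told the support of $p$.

Averaging copies of an estimator with cost $n$ and variance $V$ shows that $\mathsf N\le n(1+V)$. Hence $\mathsf N_\phi(0)<\infty$ exactly when unbiased estimation is possible with uniformly bounded variance and cost.

## 3 Q-Learning at Every Radius

### 3.1 A Review of the Multi-level Estimator

Fix a top level $\bar J\le\infty$ and positive probabilities $(\pi_n)_{0\le n\le\bar J}$. Draw $J\sim\pi$, and then draw $2^{J+1}$ samples. Let $\hat p,\hat p^O,\hat p^E$ be the empirical laws of all, the odd, and the even samples. The *plug-in MLMC estimator* is
$$Z=u(Y_1)+\frac{\Delta_J}{\pi_J},\qquad \Delta_J=\rho(\hat p,u)-\tfrac12\rho(\hat p^O,u)-\tfrac12\rho(\hat p^E,u).\tag{1}$$

**Proposition 3.1.** *Suppose Assumption 1 holds and $\delta$ is in the deletion range. There are a law $p\in\mathcal P_\wedge(\{0,1\})$ and a constant $c>0$ with the following property. For $u=\mathrm{id}$, every estimator (1) with bias at most $b\in[0,1]$ at $p$ satisfies*
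$$E_pN\,(1+\operatorname{Var}_pZ)\ge c\,I_1(b)^2.$$

For KL, $I_1(0)=\infty$. If this $p$ is a reward law, the algorithm of S. Wang et al. (2023) has infinite mean squared error at every iteration. No other level distribution of finite cost repairs it.

### 3.2 Inflated-Radius Q-learning

The failure occurs when the empirical law keeps crossing the boundary at which an outcome can just be deleted. The dual variable then jumps at every level. Inflating the radius makes it approach its limit from one side.

**Definition 3.** For the KL ball and $\tau\ge0$, put
$$\alpha_\tau(p)=\arg\max_{\alpha\ge0}\{-\alpha\log p[e^{-u/\alpha}]-\alpha\delta e^\tau\},\qquad \rho_\tau(p)=G(p,\alpha_\tau(p)).$$
Let $M=2|S||A|$ and $m=\lceil2000\,p_\wedge^{-1}\log(2M/p_\wedge)\rceil$. For $n\ge0$ set
$$\tau_n=2^{-n/2}\sqrt{\log(n+3)},\qquad \pi_n\propto\frac{2^{-n}}{(n+3)\log^2(n+3)}.$$
Given $J\sim\pi$, form $\hat p_0$ from $m$ samples, and form $\hat p,\hat p^O,\hat p^E$ from $2^{J+1}m$ further samples. The *inflated-radius estimator* is
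$$\hat\rho(p,u)=\rho_{\tau_0}(\hat p_0)+\frac{\tilde\Delta_J}{\pi_J},\qquad \tilde\Delta_J=\rho_{\tau_{J+1}}(\hat p)-\tfrac12\rho_{\tau_J}(\hat p^O)-\tfrac12\rho_{\tau_J}(\hat p^E).$$

**Algorithm 1 (Inflated-radius DR Q-learning).** Set $Q_0=0$ and fix a stepsize $\eta$. For $k=0,1,\dots$:

1. Draw one level $J\sim\pi$, shared by all state-action pairs.
2. For each $(s,a)$, use fresh samples to compute $\hat{\mathcal T}(s,a)=\hat\rho(\nu_{s,a},\mathrm{id})+\gamma\hat\rho(p_{s,a},v(Q_k))$.
3. Set $Q_{k+1}=(1-\eta)Q_k+\eta\hat{\mathcal T}$.

## 4 Estimator and Algorithm Complexity

The proofs are in the appendices. We first state three tools.

Identify the affine hull of the simplex on $d$ outcomes isometrically with $\mathbb R^{d-1}$. Let $B(p,r)$ be the closed Euclidean ball, let $r_j=2^{-j}$, and write
$$\mathsf D_hf(p)=f(p+h)+f(p-h)-2f(p).$$

**Proposition 4.1.** *Let $p$ have full support. For $j\ge2$, let $p\pm h_j$ be laws with $|h_j(y)|\le2^{-j}p(y)$ for all $y$. Suppose a sequential estimator has $E_qZ^2\le V$ at $q=p$ and at every $q=p\pm h_j$. Then its mean $\bar Z(q)=E_qZ$ satisfies*
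$$\sum_{j\ge2}4^j\big(\mathsf D_{h_j}\bar Z(p)\big)^2\le C\,V\,E_pN,$$
*where $C$ is universal.*

For $F\in C^2(\mathbb R^{d-1})$, define the function $|F|_r=|F|+r|\nabla F|+r^2\|\nabla^2F\|$. The *amplitudes* of a sequence $f_0,f_1,\dots$ of $C^2$ functions are
$$\beta_j(p)=r_j^{-1}\sup_{B(p,3r_j)}|f_j|_{r_j}.$$

**Proposition 4.2.** *Let $(f_j)$ be a finite or infinite sequence of $C^2$ functions, and let $c_j>0$. Suppose*
$$\Sigma=\Big(\sum_jc_j\Big)\sup_{p\in K}\sum_j\frac{\beta_j(p)^2}{c_j}<\infty.$$
*Then $\sum_jf_j$ has an unbiased estimator on $K$ with variance at most $1$ and expected sample size at most $C_d(1+\Sigma)$.*

For convex $f$, define the local oscillation of its slopes by
$$\omega(p,r)=\operatorname{diam}\bigcup_{y\in B(p,r)}\partial f(y).$$

**Proposition 4.3.** *Let $f:\mathbb R^{d-1}\to\mathbb R$ be convex and $L$-Lipschitz, and suppose it attains its minimum. There are smooth functions $f_j$ with $|f-\sum_{i\le j}f_i|\le CLr_j$ and $\beta_0(p)\le C(|f(p)|+L)$ such that, for every $p$ and $j\ge1$,*

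*(a) $\beta_j(p)\le C\,\omega(p,Cr_j)$;*

*(b) $\sum_{i\ge1}\beta_i(p)\le C\operatorname{dist}(0,\partial f(p))$;*

*(c) $\sum_{i\ge j}\beta_i(p)\le C\big(\omega(p,\sqrt{r_j})+L\sqrt{r_j}\big)$.*

*The constant $C$ depends only on $d$.*

Part (b) is the main point. Symmetric smoothing of a kink produces an amplitude of order one at every scale. Here the amplitudes are summable at every point, including the kinks.

**Theorem 4.4 (Convex functionals).** *Let $K$ be a compact subset of the open simplex, and let $K_0$ be a nonempty compact subset of its interior. There are $r_0,c,C>0$, depending only on these sets, such that the following holds. For every convex $f$ from the open simplex to $[0,1]$ and every $b\in[0,r_0]$,*
$$c\sup_{p\in K_0}\int_b^{r_0}\omega(p,r)^2\,\frac{dr}r\ \le\ \mathsf N(f,K,b)\ \le\ C\left(1+\int_b^{r_0}\frac{\sup_{p\in K}\omega(p,r)}{r\sqrt{\log(1/r)}}\,dr\right)^2.$$

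*Remark.* Since $\omega$ is nondecreasing in $r$, the left side is at least $c\,\omega(p,r)^2\log(r_0/r)$ for all $p\in K_0$ and $r\in[b,r_0]$. Apart from the distinction between $K_0$ and $K$, the theorem therefore determines the cost within a factor $O((\log\log(1/b))^2)$. The two bounds resemble those of Sudakov and Dudley for Gaussian processes. For divergence balls the gap closes.

**Theorem 4.5 (Divergence balls).** *Under Assumption 1, for every $\delta>0$ and $b\in[0,1]$,*
$$\mathsf N_\phi(b)\le C\,(1+I_2(b)).$$
*If $\delta$ is in the deletion range, then also*
$$\mathsf N_\phi(b)\ge c\,(1+I_2(b)).$$
*The constants depend only on $\phi,\delta,p_\wedge$. In particular, throughout the deletion range an unbiased estimator with bounded variance and cost exists if and only if*
$$\int_0^1\frac{dx}{x\,(1+|\phi'(x)|)^2}<\infty.$$

The general construction is not meant for implementation, and its constants grow quickly with $d$. For KL, Algorithm 1 has explicit guarantees. Put $\tilde l=\log^2(e/p_\wedge)\log^4(2M)$.

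**Theorem 4.6 (KL balls).** *For every $\delta>0$, step 2 of Algorithm 1 uses $O(m)$ expected samples per pair. Given $Q_k=Q$, it satisfies*
$$E\hat{\mathcal T}=\mathcal T_\delta(Q),\qquad E\|\hat{\mathcal T}-\mathcal T_\delta(Q)\|_\infty^2\le C\,\tilde l\,(r_{\max}^2+\|Q\|_\infty^2).$$
*Let $0<\epsilon\le r_{\max}/(1-\gamma)$ and $\eta=c\,\epsilon^2(1-\gamma)^4/(r_{\max}^2\tilde l\log M)$. Then $E\|Q_k-Q^*_\delta\|_\infty^2\le\epsilon^2$ after an expected total of*
$$\tilde O\left(\frac{r_{\max}^2|S||A|}{p_\wedge(1-\gamma)^5\epsilon^2}\right)$$
*samples. All constants are universal.*

*Remark.* The estimator's cost is optimal in $p_\wedge$ up to logarithms for fixed $\delta$. Take $u=\mathrm{id}$ on $\{0,1\}$, and compare the laws with $p(0)=0$ and $p(0)=p_\wedge$. By convexity of KL, their robust values differ by at least $t=\min\{1,\delta/\log(1/p_\wedge)\}$. Runs under the two laws can be coupled to differ with probability at most $p_\wedge EN$. Cauchy–Schwarz then gives $\mathsf N_\phi(0)\ge t^2/(8p_\wedge)$.

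## 5 Examples

In the deletion range, Theorem 4.5 and Proposition 3.1 give the following costs as $b\downarrow0$.

| Divergence | $\lvert\phi'(x)\rvert$ near $0$ | Optimal cost | Plug-in MLMC |
|---|---|---|---|
| Total variation, $\chi^2$ | bounded | $\Theta(\log(1/b))$ | $\Omega(\log^2(1/b))$ |
| KL, Jensen–Shannon | $\asymp\log(1/x)$ | $\Theta(1)$ | $\Omega((\log\log(1/b))^2)$ |

Hellinger balls also have optimal cost $\Theta(1)$.

On two outcomes with $p(1)=z$, the 1-Wasserstein ball gives the functional $(z-\delta)_+$. Lower-tail conditional value-at-risk at level $\kappa$ gives $(z-1+\kappa)_+/\kappa$. By Theorem 4.4, both cost $\Theta(\log(1/b))$ on any compact subinterval of $(0,1)$ with the kink in its interior.

Finally, the convex function with $f(1/2)=0$ and $f'(z)=\mathbf 1\{z>1/2\}\log^{-1/2}\frac1{z-1/2}$ makes the lower integral in Theorem 4.4 diverge at $b=0$. So the condition $s>1/2$ in Section 1.1 cannot be relaxed to $s\ge1/2$.

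## 6 Conclusion

The slope of $\phi$ near zero decides whether a robust Bellman operator can be estimated without bias at bounded variance and cost. It also fixes the cost of any prescribed bias. KL balls admit such an estimator at every radius, but plug-in MLMC does not supply it. Two questions remain open: closing the iterated-logarithm gap in Theorem 4.4, and making its constants polynomial in the number of outcomes.

# Appendices

## A Notation and Elementary Facts

Constants $c,C$ may change between lines. They have the dependence allowed in the result being proved. We read $\log(1/0)$ as $\infty$.

**Sums and integrals.** On $(0,1]$ the function $w$ is nondecreasing. It satisfies $cx\le w(x)\le1$, because $x|\phi'(x)|\le\phi(0)$. Hence $T\mapsto I_k(e^{-T})$ is concave, nondecreasing, 1-Lipschitz and zero at $0$. For fixed $c_1,c_2>0$, $c_3\in(0,1]$, $n_0\ge0$ and $C_1\in\mathbb R$, comparison of sums with integrals gives
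$$1+\sum_{n_0\le n\le c_1\log(1/b)+C_1}w(c_32^{-c_2n})^k\asymp1+I_k(b).\tag{2}$$

**Slopes and second differences.** For convex $f$,
$$\omega(p,r)\le\frac2r\sup_{|h|\le2r}\mathsf D_hf(p).\tag{3}$$
To see this, subtract a tangent plane at $p$. Then $f\ge0=f(p)$ and $f(p+h)\le\mathsf D_hf(p)$. If $y\in B(p,r)$ and $0\ne\theta\in\partial f(y)$, then $r|\theta|\le f(y+r\theta/|\theta|)$.

**Extension.** Let $f$ be convex from the open simplex to $[0,1]$, and suppose all masses of laws in $K$ are at least $\kappa$. On $K'=\{p:\min_yp(y)\ge\kappa/2\}$, the function $f$ is $L$-Lipschitz with $L=2/\kappa$. The function
$$x\mapsto\min_{y\in K'}\{f(y)+L|x-y|\}$$
is convex, nonnegative and $L$-Lipschitz. It attains its minimum and equals $f$ on $K'$. We always apply Proposition 4.3 to this extension. Keeping the terms $j\le\bar J=\log_2(1/b)+C$ gives bias at most $b$.

**Bias.** An estimator admitted in Definition 2 with $b\le1$ has $EZ^2\le5$ and $|\mathsf D_h\bar Z-\mathsf D_hf|\le4b$. So if $p$ and $h_j$ are as in Proposition 4.1 and $p,p\pm h_j\in K$, then
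$$\sum_{2\le j\le\log_2(1/b)}4^j(\mathsf D_{h_j}f(p))^2\le C\,\mathsf N(f,K,b).\tag{4}$$

## B Proof of the Theorems

### B.1 Proof of Theorem 4.4

*Lower bound.* Choose $\kappa>0$ smaller than every mass of every law in $K$, and smaller than the distance from $K_0$ to the complement of $K$. Put $r_0=\kappa/8$. For $p\in K_0$, let $h_j$ maximize $\mathsf D_hf(p)$ over $|h|\le\kappa2^{-j}$. By (3) and (4),
$$\sum_{2\le j\le\log_2(1/b)}\omega(p,\kappa2^{-j-1})^2\le C\,\mathsf N(f,K,b).$$
By monotonicity of $\omega$, this sum dominates the stated integral.

*Upper bound.* Write $\omega(r)=\sup_{p\in K}\omega(p,r)$. The extension does not change this quantity for $r\le r_0$. Set
$$A_k=\omega\big(2^{-2^{k-1}}\big)+2^{-2^{k-1}}.$$
By Proposition 4.3(c), the amplitudes in the block $2^k\le j<2^{k+1}$ sum to at most $CA_k$. Take $c_0=1$, and take $c_j=A_k2^{-k/2}$ on this block. The block then contributes at most $CA_k2^{k/2}$ to each of $\sum c_j$ and $\sum\beta_j^2/c_j$. Hence
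$$\sqrt\Sigma\le C\Big(1+\sum_{2^k\le\bar J}2^{k/2}A_k\Big).$$

The term $2^{k/2}\omega(2^{-2^{k-1}})$ is at most a constant times the integral of $\omega(r)/(r\sqrt{\log(1/r)})$ over $[2^{-2^{k-1}},2^{-2^{k-2}}]$. When $2^k\le\bar J$, this interval lies in $[b,r_0]$ unless $k\le C$. Proposition 4.2 completes the proof. ∎

### B.2 Proof of Theorem 4.5

We use two lemmas, both under Assumption 1 and both proved in Appendix E. Let $g(z)=\rho(p,\mathrm{id})$ for the law on $\{0,1\}$ with $p(1)=z$.

**Lemma B.1.** *If $\delta$ is in the deletion range, there are $z_*\in(p_\wedge,1-p_\wedge)$ and $B\ge1$ such that $g=0$ on $[0,z_*]$ and $g(z_*+h)\ge c\,h\,w(h^B)$ for all small $h>0$.*

**Lemma B.2.** *Suppose $\phi'(0+)=-\infty$, $\min u=0$ and $\max u=1$. Let $f=\rho(\cdot,u)$, extended as in Appendix A. If all masses of $p$ are at least $p_\wedge$ and $f(p)>0$, then there is $\mu\in(0,1]$ with*
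$$\operatorname{dist}(0,\partial f(p))\le Cw(\mu),\qquad \omega(p,r)\le Cr/\mu^2\quad\text{for all }r>0.$$
*The constant does not depend on $p$ or $u$.*

*Lower bound.* Apply (4) at $z_*$, with increments $p_\wedge2^{-j}$ for $j\ge j_0$ and zero increments for $j<j_0$. Here $j_0$ is a large constant. Lemma B.1 gives
$$\mathsf N_\phi(b)\ge c\sum_{j_0\le j\le\log_2(1/b)}w\big((p_\wedge2^{-j})^B\big)^2.$$
Since also $\mathsf N_\phi\ge1$, the bound follows from (2).

*Upper bound for a known support.* The support has $d\le1/p_\wedge$ points. A constant $u$ is trivial, and otherwise we rescale so that $\min u=0$ and $\max u=1$. Take $c_0=1$ and $c_j=w(2^{-j/4})^2$ for $j\ge1$. By (2), $\sum_{j\le\bar J}c_j\le C(1+I_2(b))$. By Proposition 4.2 it suffices to prove that, uniformly in $p$ and $u$,
$$\sum_{j\ge1}\beta_j(p)^2/c_j\le C.\tag{5}$$

If $\phi'(0+)$ is finite, then $c_j\ge c$, and (5) follows from Proposition 4.3(b). If $f(p)=0$, then $0\in\partial f(p)$, and (b) shows that the sum is zero.

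In the remaining case, take $\mu$ from Lemma B.2 and put $j_*=4\log_2(1/\mu)$. For $j\le j_*$ we have $c_j\ge w(\mu)^2$. Therefore (b) gives
$$\sum_{1\le j\le j_*}\frac{\beta_j^2}{c_j}\le\frac{(\sum_{j\ge1}\beta_j)^2}{w(\mu)^2}\le C.$$
For $j>j_*$, part (a) gives $\beta_j\le C2^{-j}/\mu^2\le C2^{-j/2}$, while $c_j\ge c2^{-j/2}$. These terms also have a bounded sum, which proves (5).

*Upper bound for an unknown support.* Let $T$ be a nonempty subset of $\operatorname{supp}p$. The law $p(\cdot\mid T)$ has masses at least $p_\wedge$, and rejection sampling draws from it at expected cost at most $1/p_\wedge$. Let $Z_T$ be the preceding estimator for this law, computed from fresh samples. Then $EZ_T^2\le5$.

Choose $n_0$ with $p_\wedge^{-1}(1-p_\wedge)^{n_0}\le1/4$. Let $T_k$ be the set of outcomes in the first $kn_0$ draws of a pilot sample. Then $P(T_k\ne\operatorname{supp}p)\le4^{-k}$. Draw $k\ge1$ with probability $2^{-k}$ and return
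$$Z_{T_1}+2^k\,\mathbf 1\{T_{k+1}\ne T_k\}\,(Z_{T_{k+1}}-Z_{T_k}).$$
The second moment is at most $C(1+\sum_k2^k4^{-k})$. The mean telescopes to $EZ_{\operatorname{supp}p}$, and the cost grows by a constant factor. Averaging a constant number of copies restores unit variance. ∎

### B.3 Proof of Theorem 4.6

Both $\rho$ and $\hat\rho$ commute with increasing affine changes of $u$. Appendix C proves, for $M$ laws with functions valued in $[0,1]$, that $\hat\rho$ is unbiased and $E\max|\hat\rho-\rho|^2\le C\tilde l$. Rescaling gives the two claims about $\hat{\mathcal T}$. The expected cost per law is $m+\sum_n\pi_n2^{n+1}m=O(m)$.

We now use Corollaries 2.1.1 and 2.1.3 of Chen et al. (2020), in the form applied by S. Wang et al. (2023). They concern stochastic approximation of a sup-norm $\gamma$-contraction on $\mathbb R^{S\times A}$. Suppose the noise is conditionally centered, with conditional mean squared sup norm at most $\sigma^2(r_{\max}^2+\|Q_k\|_\infty^2)$ for some $\sigma\ge1$. If $\eta\le c(1-\gamma)^2/(\sigma^2\log M)$, then
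$$E\|Q_k-Q^*_\delta\|_\infty^2\le\frac32\|Q_0-Q^*_\delta\|_\infty^2\Big(1-\frac{(1-\gamma)\eta}2\Big)^k+\frac{C\eta\sigma^2\log M\,(r_{\max}^2+\|Q^*_\delta\|_\infty^2)}{(1-\gamma)^2}.$$
With $\sigma^2=C\tilde l$, our stepsize is admissible and makes the second term at most $\epsilon^2/2$. The first term is at most $\epsilon^2/2$ after $\tilde O(1/((1-\gamma)\eta))$ iterations. Each iteration uses $O(Mm)$ expected samples. ∎

## C Analysis of the Inflated-Radius Differences

Let $0\le u\le1$, and let $q_t\propto pe^{-tu}$ be the tilted law. Differentiation gives
$$\partial_\alpha G(p,\alpha)=H(p,\alpha)-\delta,\qquad H(p,\alpha)=D_{\rm KL}(q_{1/\alpha}\|p)=\int_0^{1/\alpha}t\operatorname{Var}_{q_t}(u)\,dt.\tag{6}$$
Hence $\alpha_\tau(p)=\sup\{\alpha>0:H(p,\alpha)\ge\delta e^\tau\}$, with $\sup\emptyset=0$.

Since $0\le G(p,\alpha_0)\le1-\delta\alpha_0$, we have $\delta\alpha_0\le1$. Also $G(p,\cdot)$ increases on $[0,\alpha_0]$. Consequently
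$$0\le\rho_\tau\le\rho\le1,\qquad \rho-\rho_\tau=\int_{\alpha_\tau}^{\alpha_0}(H-\delta)\,d\alpha\le e^\tau-1.\tag{7}$$
These bounds hold for all laws, including empirical ones.

If $u$ is constant on the support of the true law $p$, then $\tilde\Delta_n=0$. We assume below that it is not.

**Step 1: continuity of the dual variable.** Put $\lambda=1/\alpha$. For $0\le t\le\lambda$ we have $q_t\le e^\lambda q_\lambda$. Since $\operatorname{Var}_q(u)=\min_xq[(u-x)^2]$, (6) gives $H\le\frac12\lambda^2e^\lambda\operatorname{Var}_{q_\lambda}(u)$. Therefore
$$-\partial_\alpha\log H=\lambda^3\operatorname{Var}_{q_\lambda}(u)/H\ge2\alpha^{-1}e^{-1/\alpha}.$$
If $\alpha_0>0$, integrating over the upper half of $[\alpha_\tau,\alpha_0]$ yields $\alpha_0-\alpha_\tau\le\alpha_0\tau e^{2/\alpha_0}$. Let $\tau<1$, and distinguish whether $\alpha_0$ exceeds $4/\log(1/\tau)$. This gives
$$\delta(\alpha_0-\alpha_\tau)\le\max\Big\{\sqrt\tau,\ \frac{4\log(1/p_\wedge)}{\log(1/\tau)}\Big\}.\tag{8}$$
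Here we used that $\alpha_0>0$ forces $\delta=H(p,\alpha_0)\le\log(1/p_\wedge)$.

Let $\mathcal I_n=[\alpha_{2\tau_n}(p),\alpha_{\tau_n/5}(p)]$ and $d_n=\delta|\mathcal I_n|$. In the interior of $\mathcal I_n$ we have $\log(H/\delta)\in[\tau_n/5,2\tau_n]$. Since $0.7\le\tau_{n+1}/\tau_n\le0.8$, these interiors have bounded overlap. By (8), and by $\delta\alpha_0\le1$ for small $n$,
$$\sum_{k\ge n}d_k\le C\delta(\alpha_0-\alpha_{2\tau_n})\le\frac{C\log(e/p_\wedge)}{n+3}.\tag{9}$$

**Step 2: perturbing the law.** Let $p'=(1+\xi)p$ be a law with $|\xi|\le x\le1/2$. We have $p[\xi]=0$ and
$$\|q_\lambda-p\|_1\le\int_0^\lambda q_t\big[|u-q_t[u]|\big]\,dt\le\lambda.$$
So $|q_\lambda[\xi]|\le x\min(1,\lambda)$. It follows that
$$G(p',\alpha)-G(p,\alpha)=-\alpha\log(1+q_\lambda[\xi])=-\alpha q_\lambda[\xi]+R,\qquad |R|\le x^2.\tag{10}$$
In particular $|\rho(p',u)-\rho(p,u)|\le2x$. This last bound is trivial when $x>1/2$.

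**Step 3: one level.** At level $n$, let $e_n$ be the largest value of $|\hat p^O/p-1|$ and $|\hat p^E/p-1|$ over all $M$ laws and their support points. By (7) and Step 2,
$$|\tilde\Delta_n|\le C(\min(e_n,1)+\tau_n).$$
For $y\ge1$, the multiplicative Chernoff bound and the choice of $m$ give
$$P\big(\min(e_n,1)>y\tau_n/8\big)\le\frac{4M}{p_\wedge}\exp\Big(-\frac{mp_\wedge y^2\log(n+3)}{192}\Big)\le(n+3)^{-3y^2}.$$
So the event $e_n>\tau_n/8$ contributes at most $C\tau_n^2(n+3)^{-3}$ to $E\max\tilde\Delta_n^2$.

Now suppose $e_n\le\tau_n/8$. For each of the three empirical laws $p'$, the tilted laws of $p'$ and $p$ have ratio within $e^{\pm\tau_n/2}$. By (6), so do $H(p',\cdot)$ and $H(p,\cdot)$. All three dual variables in $\tilde\Delta_n$ therefore lie in $\mathcal I_n$, and $|\partial_\alpha G(p',\alpha)|\le C\delta\tau_n$ in its interior.

Replacing the three dual variables by a common point of $\mathcal I_n$ changes $\tilde\Delta_n$ by at most $C\tau_nd_n$. At a common positive point, the constant and linear terms in (10) cancel. At the point $0$, the difference vanishes because the supports agree. Altogether,
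$$E\max\tilde\Delta_n^2\le C\tau_n^2\big(\max d_n^2+\tau_n^2+(n+3)^{-3}\big).\tag{11}$$
The maxima are over the $M$ laws.

**Step 4: summing the levels.** We have $\tau_n^2/\pi_n\asymp(n+3)\log^3(n+3)$. So the last two terms of (11), divided by $\pi_n$, have a bounded sum.

For the first term, consider the block $2^k\le n+3<2^{k+1}$. We can apply (9) to each $d_n$ separately, or to the block sum of each law. This gives
$$\sum_{\text{block }k}\max d_n^2\le C\log^2(e/p_\wedge)\min(2^{-k},M4^{-k}).$$
Because the level is shared by all laws,
$$E\max\Big(\frac{\tilde\Delta_J}{\pi_J}\Big)^2=\sum_n\frac{E\max\tilde\Delta_n^2}{\pi_n}\le C\log^2(e/p_\wedge)\sum_{k\ge1}k^3\min(1,M2^{-k})\le C\tilde l.$$

The base term lies in $[0,1]$, so $E\max|\hat\rho-\rho|^2\le C\tilde l$. The series $\sum_nE\tilde\Delta_n$ converges absolutely. Thus $E\hat\rho$ telescopes to the limit of $E\rho_{\tau_n}$ at an empirical law of $2^nm$ samples. By (7), Step 2 and bounded convergence, this limit is $\rho(p,u)$. ∎

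## D Proof of the Propositions

### D.1 Proof of Proposition 3.1

Take $p(1)=z_*$ from Lemma B.1, and put $h=2^{-n/2}$. By the central limit theorem, for all large $n$ the event
$$\hat p^O(1)-z_*\in[h,2h],\qquad \hat p^E(1)-z_*\le-2h$$
has probability at least $c$. On this event $\Delta_n=-g(\hat p^O(1))/2$. Hence $2^nE\Delta_n^2\ge c\,w(2^{-Bn/2})^2$ for $n\ge n_0$. Cauchy–Schwarz gives
$$EN\cdot E(\Delta_J/\pi_J)^2\ge\Big(\sum_{n\le\bar J}\sqrt{2^nE\Delta_n^2}\Big)^2\ge c\Big(\sum_{n_0\le n\le\bar J}w(2^{-Bn/2})\Big)^2.$$

If $\bar J<\infty$, the bias equals the mean of $g$ at an empirical law of $2^{\bar J+1}$ samples. By Lemma B.1 and $w(x)\ge cx$, it is at least $c2^{-(1+B)\bar J/2}$. So $\bar J\ge c\log(1/b)-C$ in all cases.

The base term and the mean of $Z$ are bounded, so $E(\Delta_J/\pi_J)^2\le C(1+\operatorname{Var}Z)$. The claim follows from (2) and $EN\ge1$. ∎

### D.2 Proof of Proposition 4.1

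Write $\|h\|=\max_y|h(y)|/p(y)$. Let $\mathcal F_n$ be generated by the auxiliary randomness and the first $n$ samples. For a real or complex vector $h$ with $\sum_yh(y)=0$, put
$$L_n(h)=\prod_{i\le n}\big(1+h(Y_i)/p(Y_i)\big).$$

Let $p_h$ be the law proportional to $|p+h|^2/p$. Its normalizing constant is $1+\sum|h|^2/p\in[1,1+\|h\|^2]$. If $n\ge1$, $n\|h\|^2\le1$ and $\mathcal E\in\mathcal F_n$, then
$$E_p\big[|L_n(h)|^2\mathbf 1_{\mathcal E}\big]\le e\,P_{p_h}(\mathcal E),\qquad \|p_h-p\|\le3\|h\|.\tag{12}$$

**Step 1: long runs near $p$ force long runs at $p$.** For $j\ge0$ define
$$\Pi_j=\sup_{\|q-p\|\le2^{-j}}P_q(N>4^j),\qquad k_j=4^j\Pi_j,\qquad x_j=4^jP_p(N>4^j).$$
The supremum is over all laws $q$ in the ball. It is well defined because $\{N>4^j\}\in\mathcal F_{4^j}$.

For $j\ge2$, Cauchy–Schwarz and (12) give $\Pi_j^2\le e\,P_p(N>4^j)\,\Pi_{j-2}$. Hence
$$k_j\le\sqrt{16e\,x_jk_{j-2}}\le\tfrac12k_{j-2}+8e\,x_j.$$
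We have $k_0+k_1\le5$ and $\sum_jx_j\le\frac43E_pN$. Set $\Pi_{-1}=1$ and $k_{-1}=1/4$. Summing over a finite range and passing to the limit gives
$$\sum_{j\ge-1}k_j\le C\,E_pN.\tag{13}$$

**Step 2: short runs have a smooth mean.** Let $m_i(q)=E_q[Z;\,4^{i-1}<N\le4^i]$ for $i\ge0$. Then
$$m_i(p+h)=E_p\big[Z\,\mathbf 1\{4^{i-1}<N\le4^i\}\,L_{4^i}(h)\big]$$
is a polynomial in $h$. By Cauchy–Schwarz and (12), its modulus is at most $\sqrt{eV\Pi_{i-1}}$ for complex $h$ with $\|h\|\le2^{-i-1}$.

For $i\le j-2$, apply Cauchy's coefficient bounds to $\zeta\mapsto m_i(p+\zeta h_j)$ on the disc of radius $2^{j-i-1}\ge2$. The second difference involves only coefficients of degree at least two, so
$$|\mathsf D_{h_j}m_i(p)|\le C4^{i-j}\sqrt{V\Pi_{i-1}}.$$

**Step 3: conclusion.** For $q\in\{p,p\pm h_j\}$, Cauchy–Schwarz gives $|E_q[Z;N>4^{j-2}]|\le\sqrt{V\Pi_{j-2}}$. Together with Step 2, this yields
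$$2^j|\mathsf D_{h_j}\bar Z(p)|\le C\sqrt V\sum_{i=0}^{j-1}2^{i-j}\sqrt{k_{i-1}}.$$
Young's convolution inequality and (13) finish the proof. ∎

### D.3 Proof of Proposition 4.2

The following lemma, proved in Appendix E, makes the variance and cost depend only on the size of a function near the true law.

**Lemma D.1.** *Let $F\in C^2(\mathbb R^{d-1})$, $0<r\le1$ and $\Lambda(p)=\sup_{B(p,3r)}|F|_r$. There is an unbiased estimator of $F$ such that, for every law $p$,*
$$E_pZ^2\le C(1+\Lambda(p))^2,\qquad E_pN\le Cr^{-2}(1+\Lambda(p)).$$

Normalize so that $\sum c_j=1$, and put $T=\max(\Sigma,1)$ and $\lambda_j=c_j\sqrt T$. Choose level $j$ with probability $c_jr_j^2$. With the remaining probability, draw one sample and return zero.

At level $j$, apply Lemma D.1 to $F=f_j/(r_j\lambda_j)$ with $r=r_j$, so that $\Lambda=\beta_j/\lambda_j$. Multiply the result by $\lambda_j/(c_jr_j)$. The second moment of the output is at most
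$$C\sum_j(\lambda_j+\beta_j)^2/c_j\le CT,$$
and its mean is $\sum_jf_j(p)$.

By Cauchy–Schwarz, $\sum_j\beta_j\le\sqrt T$. So the expected cost is at most $1+C\sum_jc_j(1+\beta_j/\lambda_j)\le C$. Average $\lceil CT\rceil$ independent copies. ∎

### D.4 Proof of Proposition 4.3

**Step 1: a flow in the space of slopes.** Let $f^*$ be the convex conjugate of $f$, and put $\Phi_y(\theta)=f^*(\theta)-\langle y,\theta\rangle$. Then
$$\partial\Phi_y(\theta)=\{x-y:\theta\in\partial f(x)\}.\tag{14}$$
The minimizers of $\Phi_y$ form the set $\partial f(y)$. Since $f$ attains its minimum, $\partial\Phi_y(0)\ne\emptyset$.

We use two published results. The first is from Brezis (1973, Theorems 3.1 and 3.2). The inclusion $\dot\theta\in-\partial\Phi_y(\theta)$ with $\theta(0)=0$ has a unique Lipschitz solution $\theta_y(t)$, along which $\Phi_y$ is nonincreasing. The speed
$$s_y(t)=\operatorname{dist}\big(0,\partial\Phi_y(\theta_y(t))\big)$$
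is finite, nonincreasing and right-continuous, and equals $|\dot\theta_y|$ almost everywhere. For every $v$, $t\ge0$ and $t'>0$,
$$s_y(t+t')\le\operatorname{dist}(0,\partial\Phi_y(v))+|\theta_y(t)-v|/t'.\tag{15}$$

The second is from Manselli and Pucci (1991) and Daniilidis et al. (2015). A curve is *self-contracted* if $|\theta(t_2)-\theta(t_3)|\le|\theta(t_1)-\theta(t_3)|$ whenever $t_1\le t_2\le t_3$. Such a curve in $\mathbb R^{d-1}$ has length at most $C_d$ times its diameter.

Convexity gives $\frac d{dt}\frac12|\theta_y(t)-v|^2\le\Phi_y(v)-\Phi_y(\theta_y(t))$. Taking $v$ to be a later point of the curve shows that the curve is self-contracted. Taking $v\in\partial f(y)$ bounds the diameter of its tail. Therefore
$$\int_t^\infty s_y\le C\operatorname{dist}(\theta_y(t),\partial f(y)).\tag{16}$$

Monotonicity of $\partial f^*$ gives $\frac d{dt}\frac12|\theta_y-\theta_p|^2\le|y-p|\,|\theta_y-\theta_p|$. Integrate this, and then apply (15) with $v=\theta_p(t)$ and $t'=t$. We obtain
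$$|\theta_y(t)-\theta_p(t)|\le t|y-p|,\qquad s_y(2t)\le s_p(t)+2|y-p|.\tag{17}$$
At $t=0$, the second inequality follows directly from (14).

Let $t_y(\sigma)=\min\{t\ge0:s_y(t)\le\sigma\}$. Taking $v\in\partial f(y)$ in (15) gives $t_y(\sigma)\le L/\sigma$.

**Step 2: the expansion.** Put $R=3+2\sqrt d$ and $\sigma_j=4Rr_j$. Define
$$\theta_{j,y}=\theta_y(t_y(\sigma_j)),\qquad \ell_{j,y}(x)=\langle\theta_{j,y},x\rangle-f^*(\theta_{j,y}).$$
By (14), $\ell_{j,y}$ is a tangent plane of $f$ at some point of $B(y,\sigma_j)$.

Fix a smooth $\psi\ge0$ supported in $(-1,1)^{d-1}$ whose integer translates sum to one. Set
$$F_j(x)=\sum_{y\in r_j\mathbb Z^{d-1}}\psi\Big(\frac{x-y}{r_j}\Big)\ell_{j,y}(x),\qquad f_0=F_0,\qquad f_j=F_j-F_{j-1}.$$
The Lipschitz bound on $f$ gives $|f-F_j|\le CLr_j$ and the stated bound on $\beta_0$.

**Step 3: the amplitudes.** Fix $p$ and $j\ge1$. Call a plane *active* if it enters $F_j$ or $F_{j-1}$ on $B(p,3r_j)$. Its grid point lies in $B(p,Rr_j)$, so it touches $f$ in $B(p,9Rr_j)$. Let $e_j$ be the diameter of the set of active slopes. Then $e_j\le\omega(p,9Rr_j)$.

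The difference of two active planes is nonnegative at one contact point and nonpositive at the other. So it vanishes somewhere in $B(p,9Rr_j)$, and its modulus on that ball is at most $18Rr_je_j$. Subtract one active plane from both $F_j$ and $F_{j-1}$, and apply the product rule. This gives $\beta_j(p)\le Ce_j$, which proves (a).

Next put $t=t_p(2Rr_j)$, and let $\ell_{i,y}$ be active, with $i\in\{j-1,j\}$. By (17), $s_y(2t)\le4Rr_j\le\sigma_i$. So $t_y(\sigma_i)\le2t$. After time $t_y(\sigma_i)$ the speed is at most $\sigma_i\le8Rr_j$. Consequently
$$|\theta_{i,y}-\theta_p(2t)|\le|\theta_{i,y}-\theta_y(2t)|+|\theta_y(2t)-\theta_p(2t)|\le18Rr_jt.$$
Thus $\beta_j(p)\le Cr_j\,t_p(2Rr_j)$.

Since $t_p(\sigma)$ is the Lebesgue measure of $\{t:s_p(t)>\sigma\}$,
$$\sum_{i\ge j}\beta_i(p)\le C\int_0^{2Rr_j}t_p(\sigma)\,d\sigma=C\int_0^\infty\min\{s_p(t),2Rr_j\}\,dt.$$
Part (b) follows from (16) at $t=0$.

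For (c), split the last integral at $t_p(\sqrt{r_j})\le L/\sqrt{r_j}$. The first part is at most $CL\sqrt{r_j}$. By (14) and (16), the second is at most $C\omega(p,\sqrt{r_j})$. ∎

## E Proof of the Technical Lemmas

### E.1 Proof of Lemma B.1

The function $\delta_\phi$ is continuous and convex, with $\delta_\phi(0)=0$ and $\delta_\phi(z)>0$ for $z>0$. So there is a unique $z_*\in(p_\wedge,1-p_\wedge)$ with $\delta_\phi(z_*)=\delta$. We have $g=0$ on $[0,z_*]$, and convexity gives $\delta_\phi(z_*+h)\ge\delta+\delta h$.

Let $z=z_*+h\le1-p_\wedge$ and $x=g(z)/z\in[0,1]$. The minimizer is feasible and $\phi$ is Lipschitz on $[1,1/p_\wedge]$. Hence
$$\delta\ge z\phi(x)+(1-z)\phi\Big(\frac{1-zx}{1-z}\Big)\ge\delta_\phi(z)-(\phi(0)-\phi(x))-Cx.$$
Convexity also gives $\phi(0)-\phi(x)\ge x\phi(0)$. Combining these bounds, $h\le C(\phi(0)-\phi(x))$.

By Assumption 1, there is $\vartheta\in[0,1)$ such that $|\phi'(y)|\le C(y'/y)^\vartheta|\phi'(y')|$ for all small $y\le y'$. If $\phi'(0+)$ is finite, take $\vartheta=0$. Otherwise integrate the inequality $(\log|\phi'|)'(y)\ge-\vartheta/y$. Integrating once more gives
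$$\phi(0)-\phi(x)\le C\min\{x/w(x),\ x^{1-\vartheta}\}\qquad(0<x\le1).$$
The second bound yields $x\ge h^B$ for small $h$, with $B=2/(1-\vartheta)$. The first then yields $g(z)=zx\ge c\,h\,w(x)\ge c\,h\,w(h^B)$. ∎

### E.2 Proof of Lemma B.2

Let $q$ attain $\rho(p,u)$. By Slater's condition, there is a multiplier $\alpha\ge0$ such that $q$ minimizes $q[u]+\alpha D_\phi(q\|p)$ over the simplex. Since $f(p)>\min u$, we have $\alpha>0$, and hence $D_\phi(q\|p)=\delta$.

Since $\phi'(0+)=-\infty$, all ratios $L_y=q(y)/p(y)$ are positive. Stationarity says that
$$u(y)+\alpha\phi'(L_y)\quad\text{does not depend on }y.\tag{18}$$
Put $\mu=\min_yL_y\le1$. We have $\max_yL_y\ge1$ and $\phi'(1)=0$, so (18) gives $\alpha|\phi'(\mu)|\le1$.

Define $\Psi(t,h)=D_\phi(q+t(p-q)\|p+h)$, and put $\lambda=-\partial_t\Psi(0,0)$. Convexity and $\Psi(1,0)=0$ give $\lambda\ge\delta$. By (18), $\alpha\lambda=(p-q)[u]\le1$. Thus $\alpha\le1/\delta$, and so $\alpha\le Cw(\mu)$.

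The vector $\Gamma=\nabla_h\Psi(0,0)$ is the projection of $(\phi(L_y)-L_y\phi'(L_y))_y$ onto the sum-zero subspace. It is bounded, because $L_y\le1/p_\wedge$ and $x|\phi'(x)|\le\phi(0)$ on $(0,1]$.

For $|t|,|h|\le c\mu$, all likelihood ratios in $\Psi$ lie in $[\mu/2,2/p_\wedge]$. On this interval, Assumption 1 gives $\phi''(x)\le C/x^2$. So the second derivatives of $\Psi$ are at most $C/\mu^2$.

Let $|h|\le\mu^2/C_1$, and choose
$$t=\big(\langle\Gamma,h\rangle+C_1|h|^2/\mu^2\big)/\lambda.$$
Then $|t|\le(|\Gamma|+1)|h|/\delta$, a bound that does not involve $C_1$. For $C_1$ large enough, Taylor's theorem gives
$$\Psi(t,h)\le\delta-(C_1-C)|h|^2/\mu^2\le\delta.$$
So $q+t(p-q)$ is feasible at $p+h$, and
$$f(p+h)\le f(p)+t\alpha\lambda\le f(p)+\alpha\langle\Gamma,h\rangle+C|h|^2/\mu^2.$$

It follows that $\partial f(p)=\{\alpha\Gamma\}$, which gives the first claim. By (3), the second claim holds for $r\le c\mu^2$. For larger $r$ it follows from the Lipschitz bound on $f$. ∎

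### E.3 Proof of Lemma D.1

**Step 1: uniformly smooth functions.** Suppose $|\Xi|_r\le1$ everywhere, and let $n\ge r^{-2}$ be an integer. We recall the estimator of Blanchet and Glynn (2015). Evaluate $\Xi$ at an empirical law of $n$ samples. Add $\Delta_k/\pi_k$, where $k$ is drawn with probability $\pi_k\propto2^{-3k/2}$ and $\Delta_k$ is the difference in (1) for $\Xi$ on $2^{k+1}n$ samples.

Taylor's theorem gives $|\Delta_k|\le|\hat p^O-\hat p^E|^2/r^2$, so $E\Delta_k^2\le C(2^knr^2)^{-2}$. The base term has variance at most $1/(nr^2)$. The estimator is therefore unbiased, with variance at most $C/(nr^2)$ and expected cost at most $Cn$.

If $\Xi=0$ on $B(p,r)$, the output is nonzero only when one of the empirical laws leaves that ball. By Chebyshev's inequality, this has probability at most $C/(nr^2)$.

**Step 2: slicing by size.** For $k\ge0$, let $U_k$ be the open set $\{|F|_r>2^k\}$. Let $\chi_k$ be the indicator of $U_k+B(0,r)$, convolved with a standard mollifier supported in $B(0,r)$. Then $0\le\chi_k\le1$ and $|\chi_k|_r\le C$. Moreover $\chi_k=1$ on $U_k$, and $\chi_k=0$ outside $U_k+B(0,2r)$. So $\Xi_k=F(1-\chi_k)$ satisfies $|\Xi_k|_r\le C2^k$ everywhere.

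Let $k_0$ be the least $k\ge0$ with $2^k\ge\Lambda(p)$. For $k\ge k_0$, the function $\chi_k$ vanishes on $B(p,r)$. Telescoping gives
$$F(p)=\sum_{k\ge0}\Xi_k(p)\prod_{i<k}\chi_i(p).\tag{19}$$

**Step 3: sequential evaluation.** Use Step 1 to form independent unbiased estimators $\hat\Xi_k$, with $n=\lceil r^{-2}\rceil$, and $\hat\chi_k$, with $n=\lceil C_12^kr^{-2}\rceil$. Then $E\hat\Xi_k^2\le C4^k$. For $C_1$ large enough,
$$\operatorname{Var}\hat\chi_k\le2^{-k}/16\quad\text{for all }k,\qquad P(\hat\chi_k\ne0)\le1/16\quad\text{for }k\ge k_0.$$
Return
$$Z=\sum_{k\ge0}\hat\Xi_k\prod_{i<k}\hat\chi_i,$$
computing the terms in order and stopping at the first $\hat\chi_i=0$. This procedure does not need to know $k_0$.

Independence gives $E\prod_{i<k}\hat\chi_i^2\le e^{1/8}16^{-(k-k_0)_+}$. Hence
$$\|Z\|_{L^2}\le C\sum_k2^k4^{-(k-k_0)_+}\le C2^{k_0}.$$
The series converges in $L^2$, so (19) shows that $Z$ is unbiased.

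Stage $k$ is reached with probability at most $16^{-(k-k_0)_+}$ and has expected cost at most $C2^kr^{-2}$. The total expected cost is at most $C2^{k_0}r^{-2}$. Since $2^{k_0}\le2(1+\Lambda(p))$, both bounds follow. ∎
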